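\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\widetilde{\mathrm{Reg}}}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf The Value of Group Labels in High-Dimensional\\ Latent Heterogeneous Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the latent heterogeneous bandit of Chen, Chen, Jing and Liu, a logistic gate assigns each customer to a hidden group, and each group has its own sparse linear reward. Their bound on the regular regret is of order $\sqrt T$, for well-separated groups and a good initial estimate. We ask what it costs never to see the groups once these two assumptions are dropped, and how many group labels, collected after the decision, remove that cost.

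Under a margin condition and an identifiability condition on the features, we determine the minimax regular regret up to a logarithmic factor. The result covers every fixed sparsity and number of groups $G$, and every horizon, dimension, number of arms and label budget $m$. With many arms and features, the regret is $T^{1-1/(2G)}$ without labels, and about $\sqrt T$ labels are necessary and sufficient to restore $\sqrt T$. The passage between these rates has several phases. For two groups the regret falls as $T^{3/4}/\sqrt m$ until $m=T^{1/6}$, stays at $T^{2/3}$ until $m=T^{1/3}$, and then falls as $T/m$. The proofs rest on a sharp moment comparison inequality for mixtures whose weights are approximately known.
\end{abstract}

\noindent{\it Keywords}: Latent heterogeneity; Sparse linear bandits; Semi-supervised learning; Moment comparison; Minimax regret

\section{Introduction}\label{sec:intro}

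Customers with the same recorded features may respond differently to the same promotion. \citet{chen2025} model this by drawing each customer into a hidden group, with feature-dependent probabilities, and giving each group its own linear reward. They show that no policy can keep up with a \emph{strong oracle} that sees the realized group. Their second benchmark, the \emph{regular oracle}, knows the parameters and serves the most likely group. Against it they give upper and lower bounds of order $\sqrt T$.

Consider a platform that distributes coupons and can survey $m$ of its customers after they have been served. A survey reveals the customer's group, which we call a \emph{label}. It comes too late to help that customer, and the next customer's group is a fresh draw. Its only use is to teach the platform the model. How much is it worth?

The known bounds suggest that it is worth little, since a $\sqrt T$ lower bound holds even when every customer is surveyed. However, the upper bound of \citet{chen2025} assumes that the groups are far apart relative to the noise and that an accurate initial estimate is supplied. Under those assumptions a reward nearly discloses its own label. We drop both assumptions and make three contributions.

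First, we find the cost of having no labels. With $G$ groups, $K$ arms and $d$ features, put $A=\min\{K,d\}$. Up to a logarithmic factor, the minimax regular regret is
\begin{equation}\label{eq:nolabel}
\sqrt T+\min\Big\{(AT)^{\frac{4G-2}{8G-3}},\;T^{1-\frac1{2G}}\Big\},
\end{equation}
whereas it is $\sqrt T$ when all labels are revealed. The number of hidden groups therefore enters the exponent. For two groups the loss begins as soon as $A$ exceeds $T^{1/12}$.

Second, we find the minimax regret for every budget $m$. Table~\ref{tab} shows two cases. With two groups there is a plateau: raising the budget from $T^{1/6}$ to $T^{1/3}$ gains at most a logarithmic factor, although both earlier and later labels give polynomial gains.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll|cccc}
\hline
$G=2$ & budget $m$ & $[1,T^{1/6}]$ & $[T^{1/6},T^{1/3}]$ & $[T^{1/3},T^{1/2}]$ & $[T^{1/2},T]$\\
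 & regret & $T^{3/4}m^{-1/2}$ & $T^{2/3}$ & $T/m$ & $T^{1/2}$\\
\hline
$G=3$ & budget $m$ & $[1,T^{1/14}]$ & $[T^{1/14},T^{1/4}]$ & $[T^{1/4},T^{1/2}]$ & $[T^{1/2},T]$\\
 & regret & $T^{5/6}m^{-2/3}$ & $T^{4/5}m^{-1/5}$ & $T/m$ & $T^{1/2}$\\
\hline
\end{tabular}
\caption{Minimax regular regret for $K,d\ge T$, up to a logarithmic factor.}\label{tab}
\end{table}

Third, we prove the inequality that produces these phases. Suppose two $G$-atom distributions have moments within $\epsilon$, weights within a small $\lambda$ and bounded below, and atoms in the same order. Then their atoms agree up to a constant times
\begin{equation}\label{eq:omega}
\omega(\epsilon,\lambda)=\max_{1\le r\le G}\big(\epsilon\,\lambda^{2(G-r)/r}\big)^{1/(2G-r)}.
\end{equation}
The $r$-th term comes from $r$ colliding atoms. For each $r$ we construct an extremal family and embed it in a bandit.

\subsection{Related Works}

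\noindent\textbf{Sparse contextual bandits.}
The closest work is \citet{chen2025}, whose model, benchmark and margin condition we use. For $G=2$ our hard instances lie in the class of their Theorem~4, so we raise their lower bound from $T^{1/2}$ to $T^{3/4}$ when $K$ and $d$ are large. This does not conflict with their upper bound, which uses separation and initialization. Without those assumptions, general reductions to regression give about $\sqrt{AT}$ \citep{foster2020a,foster2020b}, which is vacuous for $A\ge T$. Margin conditions for a single group are studied by \citet{goldenshluger2013}, \citet{bastani2020} and \citet{liu2025}. The use of informative but costly arms in our lower bound is due to \citet{hao2020}, who obtain the exponent $2/3$ for one group without a margin condition.

\smallskip\noindent\textbf{Mixtures without separation.}
The optimal rate for a $G$-atom mixing distribution is $n^{-1/(4G-2)}$ \citep{heinrich2018,wu2020}. We borrow from \citet{wu2020} the comparison of mixtures through polynomial test functions and Hermite expansions. Their exponent is the case of constant $\lambda$ in \eqref{eq:omega}. For exactly known weights, it is classical that $G$ moments determine the ordered atoms \citep{kostov1989}. \citet{nguyen2023} treat softmax gates, and \citet{pham2026} treat sparse mixtures with small separation. These works concern estimation from unlabeled data. We are not aware of an earlier form of \eqref{eq:omega} for intermediate $\lambda$.

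\smallskip\noindent\textbf{Learning with revealed latent information.}
Revealing hidden states in hindsight makes partially observed control problems learnable \citep{kwon2021,lee2023}, and \citet{gan2023} study a bandit with a budget on revealed information. For the symmetric two-component Gaussian mixture with known weights, \citet{tifrea2023} show that combining labeled and unlabeled data does not improve on the better of the two separate rates. An unknown gate changes this. At $G=2$ and $m=T^{1/4}$, the rate without labels and the bound $T/m$ from labeled estimation are both $T^{3/4}$, while the combination achieves $T^{2/3}$.

\subsection{Notations and Organization}

We write $[n]=\{1,\dots,n\}$, $\bar m=\max\{m,1\}$, $A=\min\{K,d\}$ and $L=\log(dT)$. The number of groups $G$, the sparsity $s$ and the regularity constant $M$ are fixed. Constants $c,C$, and those hidden in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$, depend only on them. Throughout, $G,K,T\ge2$ and $d\ge s\ge4$.

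Section~\ref{sec:model} states the problem, Section~\ref{sec:method} the policy, and Section~\ref{sec:theory} the results. Section~\ref{sec:conclusion} concludes. All proofs are in the supplementary materials.

\section{Problem Formulation}\label{sec:model}

\subsection{Latent Heterogeneous Bandits with a Label Budget}

Customer $i\in[T]$ arrives with a context $(z_i,x_{i,1},\dots,x_{i,K})$ of vectors in $\RR^d$. Contexts are i.i.d.\ with an unknown law, and the vectors within one context may be dependent. The platform picks an arm $a_i\in[K]$ and at the same time decides whether to survey the customer. Given the context, these decisions and the past,
\begin{equation}\label{eq:model}
\PP(g_i=g)=p_g(z_i):=\frac{\exp(z_i^\top\theta_g^*)}{\sum_{h\in[G]}\exp(z_i^\top\theta_h^*)},
\qquad
y_i\mid g_i\sim\mathcal N\big(x_{i,a_i}^\top\beta^*_{g_i},1\big).
\end{equation}
The platform observes $y_i$, and also $g_i$ if it chose to survey. At most $m$ customers may be surveyed. The unknown parameter is $\gamma^*=(\theta_g^*,\beta_g^*)_{g\in[G]}$. The case $m=0$ is the model of \citet{chen2025}, in the $G$-group form of their Remark~1, with the noise variance scaled to one.

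\subsection{Regular Regret}

The regular oracle takes $\tilde g_i=\arg\max_gp_g(z_i)$ and plays $\tilde a_i=\arg\max_kx_{i,k}^\top\beta^*_{\tilde g_i}$. Ties go to the smallest index. The mean reward of arm $k$ is $f_i(k)=\sum_gp_g(z_i)\,x_{i,k}^\top\beta_g^*$, and the regular regret is
\[
\Reg(T)=\EE\sum_{i=1}^T(x_{i,\tilde a_i}-x_{i,a_i})^\top\beta^*_{g_i}
=\EE\sum_{i=1}^T\big(f_i(\tilde a_i)-f_i(a_i)\big).
\]

\section{Learning and Decision with Few Labels}\label{sec:method}

Two functions of a target accuracy $\eta$ govern the problem:
\[
N_r(\eta)=\eta^{-2(2G-r)}\,\bar m^{-2(G-r)/r}\quad(r\in[G]),
\qquad
H(\eta)=\min\big\{\eta^2T,\sqrt{A\eta T}\big\}.
\]
The first is the number of unlabeled samples needed to resolve $r$ colliding groups to accuracy $\eta$. The second is the regret caused by leaving an error $\eta$ unresolved. The labels alone give accuracy $\bar m^{-1/2}$. Define
\begin{equation}\label{eq:V}
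V=\max_{r\in[G]}\ \max_{0<\eta\le\bar m^{-1/2}}\min\{N_r(\eta),H(\eta)\},
\qquad
\eta(n,m)=\min\big\{\bar m^{-1/2},\,\omega(n^{-1/2},\bar m^{-1/2})\big\}.
\end{equation}
The $r$-th term of $\omega(n^{-1/2},\bar m^{-1/2})$ is the solution of $N_r(\eta)=n$.

\subsection{Exploration and Shortlisting}

The policy explores, computes a short list of plausible reward vectors, and lets each vector nominate an arm. A vector that sees a near tie raises a flag. The margin condition limits near ties only for the true vectors, so a vector that raises too many flags is retired.

Let $\mathrm{gap}_i(b)$ be the largest of the $K$ numbers $x_{i,k}^\top b$ minus the second largest. Let $\Gamma$ be the set of parameters whose $2G$ vectors are $s$-sparse, have $\ell_1$ norm at most $M$, and have entries in $T^{-2}\mathbb Z$. Then $\log|\Gamma|\lesssim L$. Each $\gamma\in\Gamma$ acts as an \emph{expert}: from any set of arms, it recommends one with the highest mean reward under $\gamma$.

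\begin{algo}[Explore and shortlist]\label{alg:main}
If $m>\lceil\sqrt T\rceil$, first replace $m$ by $\lceil\sqrt T\rceil$. With a large constant $C_1$, set
\[
n=\lfloor V\rfloor+1,\qquad\eta=\eta(n,m),\qquad\rho=C_1\sqrt L\,\eta,\qquad\zeta=2M\sqrt{2s}\,\rho .
\]
\begin{enumerate}[itemsep=1pt]
\item Play uniformly random arms for $m+n$ rounds, surveying the first $m$ customers.
\item Run Algorithm~\ref{alg:list}. If its list is empty or has more than $G^G$ members, play arbitrarily from now on. Otherwise let $\mathcal B$ be the set of all reward vectors in the list, and mark them active.
\item In each later round, every active $b$ with $\mathrm{gap}_i(b)\le2\zeta$ raises a flag. A vector is retired after $\lceil8M\zeta T\rceil$ flags.
\item On rounds with no flag, keep only the best arms of the active vectors, or one arbitrary arm if none is active. Choose among them by the expert algorithm of Lemma~\ref{lem:experts}, with features $x_{i,k}$.
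\item On flagged rounds, run a second copy of that algorithm on all $K$ arms. Its features are $x_{i,k}$ if $\sqrt{A\eta T}\le\eta^2T$, and $(x_{i,k}^\top b)_{b\in\mathcal B}$ otherwise.
\end{enumerate}
\end{algo}

\subsection{List Estimation}

Knowing the weights does not make a weakly separated mixture easy to identify. For two groups, reflecting both means about their weighted average preserves the weights and the first two moments. We leave such discrete ambiguities unresolved and return a list.

\begin{algo}[List estimation]\label{alg:list}
Let $\ell_0(\gamma)$ be the conditional log-likelihood of the $n$ unlabeled rewards. Let $\ell_1(\gamma)$ be that of the $m$ pairs $(y_i,g_i)$. With $\tau=\log(T|\Gamma|)$, put
\[
\mathcal C=\Big\{\gamma\in\Gamma:\ \ell_0(\gamma)\ge\max_\Gamma\ell_0-\tau,\ \ \ell_1(\gamma)\ge\max_\Gamma\ell_1-\tau\Big\}.
\]
Return a maximal subset of $\mathcal C$ whose members are pairwise more than $\rho$ apart in $\dist(\gamma,\gamma')=\max_g\|\beta_g-\beta_g'\|_2$.
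\end{algo}

\section{Theoretical Analysis}\label{sec:theory}

Let $\mathcal P$ be the class of instances of \eqref{eq:model} that satisfy the following conditions.
\begin{enumerate}[label=(C\arabic*),itemsep=1pt]
\item\label{C1} Every $\beta_g^*$ and $\theta_g^*$ is $s$-sparse with $\ell_1$ norm at most $M$, and $\|x_{i,k}\|_\infty,\|z_i\|_\infty\le M$.
\item\label{C2} Each of $x_{i,k}$ and $z_i$ has sub-Gaussian norm at most $M$, and a second-moment matrix with eigenvalues in $[1/M,M]$.
\item\label{C3} $\PP(\mathrm{gap}_i(\beta_g^*)\le t)\le Mt$ for all $g\in[G]$ and $t\ge0$.
\item\label{C4} Let $x$ be the feature vector of a uniformly random arm, and let $q=G^{2G}$. For all $2s$-sparse unit vectors $v_1,\dots,v_q$, we have $\PP(\min_{l\le q}|x^\top v_l|\ge1/M)\ge1/M$.
\end{enumerate}

Conditions \ref{C1}--\ref{C3} are boundedness, eigenvalue and margin conditions of the kind used by \citet{chen2025}. By \ref{C1}, every group has probability at least $\xi=e^{-2M^2}/G$. The upper bounds do not use \ref{C2}; imposing it strengthens the lower bound.

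Condition \ref{C4} says that the features do not concentrate near a bounded number of hyperplanes. It holds for large $M$ whenever sparse unit projections of $x$ have uniformly bounded densities. Eigenvalue conditions alone do not identify a mixture: with Rademacher features and equal weights, $\beta_1=-\beta_2=e_j$ gives the same reward law for every $j$. We assume neither separation nor an initial estimate.

\subsection{Learning Performance}

\begin{theorem}\label{thm:list}
Assume \ref{C1} and \ref{C4}. Let $1\le n\le T$ and $0\le m\le T$, and let the data come from uniformly random arms. Take $\rho=C_1\sqrt L\,\eta(n,m)$ with $C_1$ large enough. With probability at least $1-C/T$, Algorithm~\ref{alg:list} returns at most $G^G$ parameters, and one of them satisfies $\dist(\gamma,\gamma^*)\le2\rho$.
\end{theorem}

The length of the list does not depend on $d$, $n$ or $m$. For this reason the ambiguity that remains costs only about $\sqrt T$ in regret.

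\subsection{Regret Analysis}

\begin{theorem}\label{thm:upper}
For every $m\ge0$ and every instance in $\mathcal P$, Algorithm~\ref{alg:main} uses at most $m$ labels and satisfies
\[
\Reg(T)\lesssim(\sqrt T+V)\log^{5/4}(dT).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
There is a constant $M_0(G,s)$ such that, for $M\ge M_0$ and every $m\ge0$, every policy using at most $m$ labels satisfies
\[
\sup_{\mathcal P}\Reg(T)\gtrsim\sqrt T+V .
\]
This holds even if the policy knows the law of the contexts.
\end{theorem}

The lower bound allows surveys to be placed adaptively, while Algorithm~\ref{alg:main} surveys the first customers. In all our hard instances the regular oracle also maximizes $f_i$. Theorem~\ref{thm:lower} therefore applies to regret against the Bayes-optimal policy as well.

\begin{corollary}\label{cor}
For $M\ge M_0$ and up to a factor $O(\log^{5/4}(dT))$, the minimax regular regret over $\mathcal P$ is \eqref{eq:nolabel} when $m=0$, and is $\sqrt T$ when $m\ge\sqrt T$. When $K,d\ge T$, it is
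\[
\sqrt T+\min\bigg\{\frac T{\bar m},\ \max_{r\in[G]}\,T\Big(T\,\bar m^{2(G-r)/r}\Big)^{-\frac1{2G-r+1}}\bigg\}\qquad\text{for every }m .
\]
\end{corollary}

\begin{remark}[Origin of the phases]
Place $r$ groups within $\eta$ of each other and the other $G-r$ at distance $D$. A displacement of size $\eta$ inside the cluster can be offset, in all moments of order below $2G-r$, while the weights change by only $(\eta/D)^r$. The labels miss this change if $D\gtrsim\eta\,\bar m^{1/(2r)}$. At that distance the first unmatched moment changes by $\eta^rD^{2(G-r)}\asymp N_r(\eta)^{-1/2}$.

For two groups, the first labels help by teaching the gate. On the plateau the gate is known well enough, and the remaining obstacle is to estimate a variance. Only beyond $T^{1/3}$ labels does it pay to regress on the labeled sample directly.
\end{remark}

\begin{remark}[Size of the hard heterogeneity]
For $m=0$ and $K,d\ge T$, the groups in the hard instances are of order $T^{-1/(4G)}$ apart. For two groups this is $T^{-1/8}$ noise standard deviations, so the difficult separation shrinks very slowly with the horizon.
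\end{remark}

\section{Conclusion}\label{sec:conclusion}

Hidden groups have a learning cost in addition to the classification cost identified by \citet{chen2025}. It is polynomial in the horizon, it grows with the number of groups, and surveying $\sqrt T$ customers removes it.

Our rates are sharp in $T$, $K$, $d$ and $m$ up to a logarithmic factor. We have not optimized the dependence on $G$ or $s$. The policy enumerates $(dT)^{O(Gs)}$ parameters, so it serves to establish the statistical limit, and we report no experiments. We leave open whether a practical method attains this limit, and how the exponents change when the gate features are independent of the arm features.

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Proof of Theorem~\ref{thm:list}}

We first state the moment comparison, which is proved in Section~\ref{sec:pf-moment}. Part (a) is known \citep{wu2020}. Part (b) is the new ingredient.

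\begin{lemma}[Moment comparison]\label{lem:moment}
Let $p,p'$ be probability vectors in $[\xi,1]^G$, and let $\mu,\mu'\in[-M^2,M^2]^G$. Suppose that
\[
\Big|\sum_gp_g\mu_g^l-\sum_gp_g'(\mu_g')^l\Big|\le\epsilon\qquad(1\le l\le2G-1).
\]
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Every $\mu_g'$ is within $C\epsilon^{1/(2G-1)}$ of some $\mu_h$.
\item There is a constant $c_0>0$ with the following property. If $0<\lambda\le c_0$, $\|p-p'\|_\infty\le\lambda$, and one permutation sorts both $\mu$ and $\mu'$, then $\|\mu-\mu'\|_\infty\le C\omega(\epsilon,\lambda)$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Step 1. Hellinger bounds.}
Round $\gamma^*$ toward zero to obtain $\gamma^\circ\in\Gamma$. This changes the law of each observation by $O(T^{-2})$ in total variation. At a cost $O(1/T)$ in probability, we may assume that the data come from $\gamma^\circ$.

Given $(x,z)$, let $h_0(\gamma)$ be the Hellinger distance between the laws of $y$ under $\gamma$ and $\gamma^\circ$, normalized so that $1-h_0^2$ is the affinity. Define $h_1(\gamma)$ in the same way for $(y,g)$. Markov's inequality, applied to the likelihood ratio and to its square root, gives
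\[
\PP\big(\ell_0(\gamma)>\ell_0(\gamma^\circ)+\tau\big)\le e^{-\tau},
\qquad
\PP\big(\ell_0(\gamma)\ge\ell_0(\gamma^\circ)-\tau\big)\le e^{\tau/2-n\EE h_0^2(\gamma)}.
\]
The same bounds hold for $\ell_1$, $h_1$ and $m$. By a union bound, with probability at least $1-4/T$,
\begin{equation}\label{eq:hell}
\gamma^\circ\in\mathcal C,\qquad
\EE h_0^2(\gamma)\le2\tau/n\quad\text{and}\quad\EE h_1^2(\gamma)\le2\tau/\bar m\quad\text{for all }\gamma\in\mathcal C .
\end{equation}
For $m=0$ the last bound is trivial. We now work on this event.

By maximality, some member of the list is within $\rho$ of $\gamma^\circ$. The term $r=G$ in \eqref{eq:omega} shows that $\eta(n,m)\ge T^{-1/2}$. Hence $\dist(\gamma^\circ,\gamma^*)\le\rho$ for large $C_1$, and it remains to bound the length of the list.

\medskip\noindent\textbf{Step 2. Reduction to one context.}
Suppose the list contains $\gamma^1,\dots,\gamma^S$ with $S=G^G+1$. At a point $(x,z)$, let $p^j$ and $\mu^j=(x^\top\beta^j_g)_g$ be the weights and group means under $\gamma^j$. For each pair $j<j'$, some difference $\beta_g^j-\beta_g^{j'}$ has norm above $\rho$. These differences are $2s$-sparse, and there are $\binom S2\le q$ pairs. By \ref{C4}, with probability at least $1/M$,
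\begin{equation}\label{eq:far}
\|\mu^j-\mu^{j'}\|_\infty>\rho/M\qquad\text{for all }j\ne j'.
\end{equation}
By \eqref{eq:hell} and Markov's inequality, with probability at least $1-1/(2M)$ all $S$ parameters satisfy $h_0^2\lesssim L/n$ and $h_1^2\lesssim L/\bar m$. Fix a point $(x,z)$ in both events.

Two laws at Hellinger distance $h$ satisfy $|\EE\chi-\EE'\chi|\le2h(\EE\chi^2+\EE'\chi^2)^{1/2}$ for every $\chi$, by Cauchy--Schwarz. Apply this to the Hermite polynomials $\mathrm{He}_l(y)$, whose means are $\sum_gp_g\mu_g^l$. Apply it also to the indicator of each group, and to $y$ times that indicator. Since the weights are at least $\xi$, any two of $\gamma^\circ,\gamma^1,\dots,\gamma^S$ have
\begin{itemize}[itemsep=0pt]
\item their first $2G-1$ moments within $\epsilon=C\sqrt{L/n}$;
\item their weights, and also their group means, within $\lambda=C\sqrt{L/\bar m}$.
\end{itemize}

\noindent\textbf{Step 3. Pigeonhole.}
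Suppose $\lambda\le c_0$. As $S>G!$, two of the $\mu^j$ are sorted by the same permutation. By Lemma~\ref{lem:moment}(b) they are within $C\omega(\epsilon,\lambda)$.

Suppose instead $\lambda>c_0$. Associate with $j$ the map that sends $g$ to the index of an entry of $\mu^\circ$ nearest to $\mu^j_g$. As $S>G^G$, two indices have the same map. By Lemma~\ref{lem:moment}(a) their means are within $C\epsilon^{1/(2G-1)}\lesssim\omega(\epsilon,\lambda)$.

In both cases \eqref{eq:far} gives $\rho\lesssim\min\{\lambda,\omega(\epsilon,\lambda)\}$. The $r$-th term of $\omega$ is homogeneous of degree $1/r\le1$. Therefore $\rho\le C\sqrt L\,\eta(n,m)$, where $C$ does not depend on $C_1$. This is a contradiction for $C_1>C$. \qed

\section{Proof for the Regret Results}

\subsection{Proof for the Regret Upper Bound}

The expert algorithm combines standard devices: expert advice \citep{auer2002}, linear reward estimates with designed exploration \citep{bubeck2012}, and an optimistic bias \citep{bartlett2008}. Section~\ref{sec:pf-experts} gives the algorithm and its proof.

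\begin{lemma}\label{lem:experts}
Fix a sequence of at most $T'$ rounds. Round $i$ presents finitely many arms, with features $\phi_{i,k}$ that span at most $d'$ dimensions, and each expert in $\Gamma$ recommends one arm. Rewards lie in $[-B,B]$. The mean reward of arm $k$ does not depend on past play, and is within $\zeta'$ of $w_i^\top\phi_{i,k}$ for some unknown $w_i$. There is an algorithm, given $(T',d',B,\zeta')$, whose expected regret against each expert is at most
\[
C\big(B\sqrt{d'T'\log|\Gamma|}+\zeta'\sqrt{d'}\,T'\big).
\]
\end{lemma}

\noindent\textbf{Proof of Theorem~\ref{thm:upper}.}
If $m\ge\sqrt T$, then $V\le T/m\le\sqrt T$. We may therefore assume $m\le\lceil\sqrt T\rceil$. Exploration costs $O(m+n)=O(\sqrt T+V)$, so we may also assume $m+n<T$. By \eqref{eq:V}, the number $\eta=\eta(n,m)$ satisfies $\eta\le\bar m^{-1/2}$, and $N_r(\eta)\ge n>V$ for some $r$. The definition of $V$ then forces
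\begin{equation}\label{eq:HV}
H(\eta)\le V .
\end{equation}

\noindent\textbf{Step 1. The shortlist contains the oracle's arm.}
On the event of Theorem~\ref{thm:list} we have $|\mathcal B|\le G^{G+1}$. Moreover, for each $g$ some $b_g\in\mathcal B$ satisfies
\begin{equation}\label{eq:bg}
|x_{i,k}^\top(b_g-\beta_g^*)|\le\zeta\qquad\text{for all }i,k .
\end{equation}
If $b_g$ raises a flag, then $\mathrm{gap}_i(\beta_g^*)\le4\zeta$. By \ref{C3}, the number of such rounds is binomial with mean at most $4M\zeta T$. Since $\zeta\ge T^{-1/2}$, Chebyshev's inequality shows that this number reaches $8M\zeta T$ with probability at most $T^{-1/2}$.

Thus, outside an event of probability $O(T^{-1/2})$, \eqref{eq:bg} holds and no $b_g$ is retired. The exceptional event costs $O(\sqrt T)$. Off this event, an unflagged round has $\mathrm{gap}_i(b_g)>2\zeta$ for every $g$. Then $b_g$ and $\beta_g^*$ have the same unique best arm, so the shortlist contains $\tilde a_i$.

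\medskip\noindent\textbf{Step 2. Regret of the two expert algorithms.}
Condition on the exploration data and on all contexts. This determines the event of Step~1, the flags and the shortlists, so Lemma~\ref{lem:experts} applies to each copy. We feed the copies rewards clipped at $B=M^2+2\sqrt{\log T}$. Clipping changes each mean by at most $1/T$. From any set containing $\tilde a_i$, the expert $\gamma^\circ$ recommends an arm with mean at least $f_i(\tilde a_i)-O(T^{-2})$.

On unflagged rounds take $T'=T$, $d'=G^{G+1}$ and $\zeta'=1/T$. The regret is $O(L\sqrt T)$.

On flagged rounds take $T'=\min\{T,G^{G+1}\lceil8M\zeta T\rceil\}$. With features $x_{i,k}$, take $d'=A$ and $\zeta'=1/T$. The regret is $O(L\sqrt{A\zeta T})$. With features $(x_{i,k}^\top b)_{b\in\mathcal B}$, inequality \eqref{eq:bg} allows $d'=G^{G+1}$ and $\zeta'=\zeta+1/T$. The regret is then $O(L\sqrt T+\zeta^2T)$.

Since $\zeta\lesssim\sqrt L\,\eta$, the choice made by the algorithm costs $O(L^{5/4}(\sqrt T+H(\eta)))$. Now apply \eqref{eq:HV}. \qed

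\subsection{Proof for the Regret Lower Bound}

The next lemma, proved in Section~\ref{sec:pf-family}, gives curves along which the group means move while the mixture barely changes. The variable $u$ runs along a curve, and $\psi$ is its starting point. A bar denotes the average over $u\in[-u_0,u_0]$.

\begin{lemma}[Extremal families]\label{lem:family}
Let $r\in[G]$. There are a box $\mathcal Q\subset\RR^{2G-1}$, constants $u_0,\delta_0\in(0,1)$, and functions $p_g,X_g$ of $(\psi,u,\delta)$, analytic near $\mathcal Q\times[-u_0,u_0]\times[0,\delta_0]$, with the following properties. Put $\lambda=\delta^r$ and
\[
\alpha_g=\psi_g+X_g,\quad\mu_g=\delta\alpha_g\quad(g\le r),
\qquad\qquad
\mu_g=\alpha_g=\psi_g+\lambda X_g\quad(g>r).
\]
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $p$ is a probability vector, $p_g\ge1/(2G)$, $|\partial_up_g|\lesssim\lambda$ and $|\mu_g|\le G+1$.
\item Fix $\psi$, $\delta>0$ and $D\in(0,1]$, and let $P_u=\sum_gp_g\,\mathcal N(D\mu_g,1)$. Then $\KL(P_0\|P_u)\lesssim\lambda^2D^{2(2G-r)}$.
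\item At $\delta=0$, the $G$ functions $\partial_uX_g|_{u=0}$ are linearly independent on $\mathcal Q$. So are $1,\bar\alpha_1,\dots,\bar\alpha_G$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}

\medskip\noindent\textbf{Step 1. The term $\sqrt T$.}
Let $z$ be uniform on $\{\pm1\}^d$, and let all arm coordinates be independent and uniform. The first coordinate ranges over $[3/4,1]$ for arm 1, over $[-1,-3/4]$ for arm 2, and over $[-1/2,-1/4]$ for the other arms. All other coordinates range over $[-1,1]$. For $\sigma=\pm1$, take
\[
\beta_1=e_1,\quad\theta_1=\sigma cT^{-1/2}e_1,\qquad\beta_g=-e_1/(G-1),\quad\theta_g=0\quad(g\ge2).
\]
The gaps are bounded below and sparse unit projections have bounded densities. Hence both instances lie in $\mathcal P$ for large $M$.

The mean reward of an arm is its first coordinate times $(Gp_1-1)/(G-1)$. This factor has sign $\sigma z_1$ and size of order $T^{-1/2}$. The regular oracle maximizes the mean reward, and an arm whose first coordinate has the wrong sign loses $\gtrsim T^{-1/2}$. Each choice has the wrong sign in exactly one instance. Even with all labels, the two histories have divergence $O(c^2)$, so their total variation distance is at most $1/2$ for small $c$. The two regrets therefore sum to $\gtrsim\sqrt T$.

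\medskip\noindent\textbf{Step 2. Instances for the term $V$.}
Fix $r\in[G]$ and $\eta_0\in(0,\bar m^{-1/2}]$, and put $N=N_r(\eta_0)$. We prove a lower bound of order $\min\{N,H(\eta_0)\}$. With a small constant $c_1\le1/4$, set
\[
\eta=c_1\eta_0,\quad\lambda=c_1\bar m^{-1/2},\quad\delta=\lambda^{1/r},\quad D=\frac\eta\delta,\quad
J=\Big\lfloor\frac A{2G}\Big\rfloor,\quad\upsilon=\min\Big\{1,c_1\sqrt{\frac J{\eta^3T}}\Big\}.
\]
Then $\eta\le\lambda\le\delta\le c_1^{1/G}$ and $\eta\le D\le1$. If $J<32$ or $\eta T<16$, then $H(\eta_0)\lesssim\sqrt T$ and Step~1 suffices. Assume neither holds.

Name one coordinate $*$, and name $G(J+1)$ others $(j,g)$ with $0\le j\le J$ and $g\in[G]$. Those with a common $j$ form block $j$. The remaining coordinates are fillers. Instance $j\in[J]$ has
\[
\theta_g=e_{0,g}+\lambda e_{j,g},\qquad
\beta_g=-(G+2)e_*+\begin{cases}\eta\,(e_{0,g}+e_{j,g}),&g\le r,\\ D\,(e_{0,g}+\lambda e_{j,g}),&g>r.\end{cases}
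\]
For $g=1,2$ the coefficient of $e_{j,g}$ in $\beta_g$ is $\eta$, because $D\lambda=\eta$ when $r=1$. All instances share one context law, with three types of customers.

\smallskip\emph{Informative customers} have probability $1/2$. Draw $\psi\in\mathcal Q$ and $u_1,\dots,u_J\in[-u_0,u_0]$ independently and uniformly. For $j\in[J]$ put
\[
\begin{aligned}
x_*&=1,&x_{0,g}&=\bar\alpha_g(\psi),&x_{j,g}&=X_g(\psi,u_j)-\bar X_g(\psi),\\
z_*&=0,&z_{0,g}&=\overline{\log p_g}(\psi),&z_{j,g}&=\lambda^{-1}\big(\log p_g(\psi,u_j)-z_{0,g}\big).
\end{aligned}
\]
The fillers of $x$ are independent and uniform on $[-1,1]$, and those of $z$ are zero. One uniformly chosen arm has feature $0$. The others have feature $x$ and are called \emph{informative}. In instance $j$ the weights are $p_g(\psi,u_j)$, and an informative arm has group means
\[
-(G+2)+D\mu_g(\psi,u_j)\le-1 .
\]

\emph{Neutral customers} have probability $1/2-\eta$. Here $z$ is uniform on $\{\pm1\}^d$. Arm 1 has feature $0$, and the other arms have feature $e_*$.

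\smallskip\emph{Contested customers} have probability $\eta$. Here $z=0$, so the weights are uniform and $\tilde g=1$. Since $D\ge\eta$, each $v\in[-2G,2G]^G$ has a bounded vector $x(v)$, supported on block 0, whose group means are $\eta v$ in every instance. Arm $K$ has feature $x(-2G,2,\dots,2)$. Each arm $k<K$ has feature $x(0,1,0,\dots,0)$, plus $(1+\upsilon)e_{k,1}-e_{k,2}$ if $k\le J$. In instance $j$ the group means are
\begin{equation}\label{eq:contested}
\begin{array}{ll}
\eta\,(1+\upsilon,0,\dots,0)&\text{for arm }j,\\
\eta\,(-2G,2,\dots,2)&\text{for arm }K,\\
\eta\,(0,1,0,\dots,0)&\text{for every other arm.}
\end{array}
\end{equation}

The regular oracle plays arm $j$ for contested customers and the zero arm otherwise. It maximizes the mean reward in every case. An informative arm loses at least $1$, and a wrong arm for a contested customer loses at least $\upsilon\eta/G$.

\medskip\noindent\textbf{Step 3. The instances belong to $\mathcal P$.}
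Condition \ref{C1} follows from compactness and Lemma~\ref{lem:family}(a). By \eqref{eq:contested}, every group has gap at least $\eta$ on contested customers, who have probability $\eta$. All other gaps are at least $1$. This gives \ref{C3}.

Next we claim that there is a constant $\kappa>0$ such that, for all small enough $\delta$, the informative vector satisfies
\begin{equation}\label{eq:smallball}
\PP(|v^\top x|\le\kappa)\le\frac1{2q}\qquad\text{for every $(2s+G+1)$-sparse unit vector }v,
\end{equation}
whatever $J$ and $d$ are. Otherwise there are counterexamples with $\delta,\kappa\to0$. Blocks $1,\dots,J$ are exchangeable, and so are the fillers. We may thus assume that the counterexamples live on one finite set of coordinates and converge to a unit vector $v$. By uniform convergence, $\PP(v^\top x=0)\ge1/(2q)$ at $\delta=0$. An analytic function that vanishes on a subset of a box of positive measure vanishes on the whole box, so $v^\top x\equiv0$.

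Differentiating in the fillers shows that $v$ vanishes on them. Differentiating in $u_j$ and using the first part of Lemma~\ref{lem:family}(c) shows that $v$ vanishes on each block $j\ge1$. The second part then gives $v=0$, a contradiction. This proves \eqref{eq:smallball}.

Each arm is informative with probability at least $1/4$, independently of $x$. So \eqref{eq:smallball} and a union bound give \ref{C4}.

Given $\psi$, the blocks $j\ge1$ and the fillers are independent, centered and bounded, in both $x$ and $z$. The remaining $G+1$ coordinates are bounded. This gives the upper bounds in \ref{C2} for informative customers, and they are clear for the other types. It also shows that $\EE xx^\top$ is block diagonal, with blocks of size at most $G+1$. By \eqref{eq:smallball} its eigenvalues are at least $\kappa^2/2$. Finally, neutral customers give $\EE zz^\top\succeq I/4$. Thus \ref{C2} holds.

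\medskip\noindent\textbf{Step 4. Information per round.}
Define a reference environment with the same contexts. It need not be an instance of \eqref{eq:model}. For informative customers it replaces $u_j$ by $0$ in the weights and group means. For the other customers it deletes the terms $e_{j,g}$ from the parameters. We reveal $\psi$ and all $u_j$ to the policy, which can only help it.

Consider the divergence of one observation, from the reference to instance $j$. In a surveyed round the weights differ by $O(\lambda)$ and are bounded below, and the group means differ by $O(\eta)$. The divergence is $O(\lambda^2)=O(c_1^2/\bar m)$. An unsurveyed round falls into one of three cases.
\begin{itemize}[itemsep=1pt]
\item For an informative arm, Lemma~\ref{lem:family}(b) bounds the divergence by a constant times
\[
\lambda^2D^{2(2G-r)}=c_1^{\,2(2G-r)-4(G-r)/r}\big/N\le c_1^2/N .
\]
\item For arm $j$ and a contested customer, the weights are uniform, so exchanging groups 1 and 2 leaves the reward law unchanged. After this exchange the means differ only by $\upsilon\eta$ in one group. By convexity, the divergence is at most $\upsilon^2\eta^2/2$.
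\item In every other case the divergence is zero.
\end{itemize}

\noindent\textbf{Step 5. Change of measure.}
Stop the interaction just before the number of informative plays would exceed $N$. Let $\PP_0$ and $\PP_j$ be the laws of the stopped history under the reference and under instance $j$. Let $n_j$ count the plays of arm $j$ on contested customers in that history. The chain rule and Step~4 give
\[
\KL(\PP_0\|\PP_j)\le Cc_1^2+\tfrac12\upsilon^2\eta^2\,\EE_0n_j,
\qquad\text{where}\quad\sum_{j\le J}\EE_0n_j\le\eta T .
\]
By the choice of $\upsilon$, the average of these divergences is $O(c_1^2)$.

Let $E_j$ be the event that the interaction is never stopped and $n_j\ge\eta T/4$. By Markov's inequality, the average of $\PP_0(E_j)$ is at most $4/J\le1/8$. For small $c_1$, Pinsker's inequality gives an index $j$ with $\PP_j(E_j)\le1/4$.

Run the unstopped policy on this instance. Since $\eta T\ge16$, Chebyshev's inequality shows that at least $\eta T/2$ customers are contested, with probability at least $3/4$. So with probability at least $1/2$, the policy makes more than $N$ informative plays or errs on at least $\eta T/4$ contested customers. No round has negative mean regret. Hence
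\[
\Reg(T)\ge\frac12\min\Big\{N,\frac{\upsilon\eta^2T}{4G}\Big\}
\gtrsim\min\big\{N,\eta^2T,\sqrt{J\eta T}\big\}\asymp\min\{N_r(\eta_0),H(\eta_0)\}.
\]
Maximizing over $r$ and $\eta_0$ completes the proof. \qed

\medskip\noindent\textbf{Proof of Corollary~\ref{cor}.}
The function $N_r$ decreases and $H$ increases. Hence $V=\min\{H(\bar m^{-1/2}),\max_rH(\eta_r)\}$, where $\eta_r$ solves $N_r=H$. Writing $m_r=\bar m^{2(G-r)/r}$ and solving for each branch of $H$ gives
\[
H(\eta_r)=\min\Big\{T\,(Tm_r)^{-\frac1{2G-r+1}},\ \sqrt{AT}\,\big(\sqrt{AT}\,m_r\big)^{-\frac1{8G-4r+1}}\Big\}.
\]
For $m=0$ the maximum is at $r=1$ and is at most $H(1)$, which gives \eqref{eq:nolabel}. For $m\ge\sqrt T$ we have $V\le\sqrt T$. For $A\ge T$ we have $H(\eta)=\eta^2T$ on $(0,1]$, an interval that contains every $\eta_r$. This gives the last formula. \qed

\section{Proof for the Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem:moment}}\label{sec:pf-moment}

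Let $F,F'$ be the distribution functions of the two atomic laws, and let $f=F-F'$. Consider polynomials $Q(x)=\pm\prod_t(x-t)$ with at most $2G-2$ roots, all in the convex hull of the atoms. Integration by parts gives
\begin{equation}\label{eq:test}
\Big|\int Qf\Big|\lesssim\epsilon .
\end{equation}
If $I$ is an interval with length $\eta$ and midpoint $x_0$, then
\begin{equation}\label{eq:remez}
\int_I|Q|\gtrsim\eta\prod_t\max\{\eta,|t-x_0|\}.
\end{equation}
To see this, remove from $I$ the points within $\eta/(8G)$ of a root. At least half of $I$ remains, and there $|x-t|\ge\max\{\eta,|t-x_0|\}/(8G)$ for every root $t$.

\medskip\noindent\textbf{Part (a).}
Let $\eta=\min_h|\mu'_g-\mu_h|>0$. On $(\mu_g'-\eta,\mu_g'+\eta)$ the function $F$ is constant, while $F'$ jumps by at least $\xi$ at the center. Thus $|f|\ge\xi/2$ on one half of this interval. The step function $f$ has at most $2G-1$ nonzero pieces, so some $Q$ as above satisfies $Qf\ge0$. Now \eqref{eq:test} and \eqref{eq:remez} give $\epsilon\gtrsim\eta^{2G-1}$.

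\medskip\noindent\textbf{Part (b), Step 1. Separating the motion of atoms from that of weights.}
Relabel so that both $\mu$ and $\mu'$ are nondecreasing. Let $I_g=[a_g,b_g)$, where $a_g=\min\{\mu_g,\mu_g'\}$ and $b_g=\max\{\mu_g,\mu_g'\}$. Let $\sigma_g=1$ if $\mu_g'\ge\mu_g$, and $\sigma_g=-1$ otherwise. Then
\[
f=f_0+e,\qquad f_0=\sum_gp_g\sigma_g\one_{I_g},\qquad e(x)=\sum_g(p_g-p_g')\one\{x\ge\mu_g'\},\qquad|e|\le G\lambda .
\]
Both $a_g$ and $b_g$ are nondecreasing in $g$. The common ordering also gives
\begin{equation}\label{eq:disjoint}
g<h\ \text{ and }\ \sigma_g\ne\sigma_h\quad\Longrightarrow\quad b_g\le a_h .
\end{equation}
Let $I_{g_*}$ be a longest interval, with length $\eta=\|\mu-\mu'\|_\infty>0$. Move the origin to its midpoint. This does not affect \eqref{eq:test}.

\medskip\noindent\textbf{Step 2. Choosing a window.}
Put $t_g=a_g$ for $g>g_*$ and $t_g=b_g$ for $g<g_*$. Let $d_g=\max\{\eta,|t_g|\}$ and $d_{g_*}=\eta$. These numbers are nondecreasing as $g$ moves away from $g_*$. Define $w\ge\eta$ by
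\begin{equation}\label{eq:w}
\prod_g\max\{1,w/d_g\}=c_0/\lambda .
\end{equation}
Call $g$ \emph{near} if $d_g\le w$, and \emph{far} otherwise. The near indices form a range $\{g_-,\dots,g_+\}$ that contains $g_*$. Let $r$ be their number. By \eqref{eq:w},
\begin{equation}\label{eq:wlow}
w\ge\eta\,(c_0/\lambda)^{1/r}.
\end{equation}
Let $W=[w_-,w_+)$, where $w_-=\min\{-w,a_{g_-}\}$ and $w_+=\max\{w,b_{g_+}\}$. Then $W$ contains all near intervals and lies in $[-2w,2w]$.

\medskip\noindent\textbf{Step 3. Choosing the polynomial.}
For each near $g\ne g_*$, place an \emph{inner root} at $t_g$ if $\sigma_g$ differs from the sign of the adjacent index toward $g_*$. There are at most $r-1$ inner roots. By \eqref{eq:disjoint}, each one separates the intervals on the two sides of its sign change. So their product, with a suitable overall sign, has weakly the sign $\sigma_g$ on every near $I_g$.

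The same holds on $I_g\cap W$ for far $g$. Indeed, if $g>g_+$ and $I_g$ meets $W$, then $w<a_g<b_{g_+}$. Thus $\sigma_g=\sigma_{g_+}$ by \eqref{eq:disjoint}, and both intervals lie to the right of all inner roots. The case $g<g_-$ is symmetric.

To the right of $w_+$, the function $f$ jumps only at endpoints of the far intervals with $g>g_+$, and it vanishes after the last of them. It therefore has at most $2(G-g_+)$ nonzero pieces on $[w_+,\infty)$. Likewise it has at most $2(g_--1)$ nonzero pieces to the left of $W$. Moving outward from $W$, place an \emph{outer root} at the nearer end of a piece whenever the sign must change there. This uses at most $2(G-r)$ outer roots. None is in the interior of $W$, so all have modulus at least $w$.

We obtain a polynomial $Q$ of degree at most $2G-r-1$ such that
\[
\sigma_gQ\ge0\ \text{ on }I_g\cap W\text{ for every }g,\qquad Qf\ge0\ \text{ off }W .
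\]

\noindent\textbf{Step 4. Estimating the integral.}
These sign properties give
\begin{equation}\label{eq:main}
\int Qf\ \ge\ \xi\int_{I_{g_*}}|Q|-G\lambda\int_W|Q| .
\end{equation}
Let $\Pi=\prod_t\max\{\eta,|t|\}$, the product being over the roots of $Q$. By \eqref{eq:remez}, the first term is $\gtrsim\eta\Pi$.

On $W$ we have $|x-t|\le3\max\{w,|t|\}$. For an outer root, $\max\{w,|t|\}$ equals its factor in $\Pi$. For an inner root $t_g$, it equals that factor times $w/d_g\ge1$. Since $d_{g_*}=\eta$, equation \eqref{eq:w} yields
\[
\int_W|Q|\le4w\cdot9^G\,\Pi\prod_{g\text{ near},\,g\ne g_*}\frac w{d_g}=4\cdot9^G\,\eta\Pi\,\frac{c_0}\lambda .
\]
For small $c_0$, the second term in \eqref{eq:main} is thus at most half of the first. By \eqref{eq:test}, $\epsilon\gtrsim\eta\Pi$.

Inner roots contribute at least $\eta$ each to $\Pi$, and outer roots at least $w$ each. Also $\eta\lesssim1$, and $w\lesssim1$ whenever a far index exists. Hence $\Pi\gtrsim\eta^{r-1}w^{2(G-r)}$, even if fewer roots were used. With \eqref{eq:wlow},
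\[
\epsilon\gtrsim\eta^rw^{2(G-r)}\gtrsim\eta^{2G-r}\lambda^{-2(G-r)/r}.
\]
This says that $\eta\lesssim\omega(\epsilon,\lambda)$. \qed

\subsection{Proof of Lemma~\ref{lem:experts}}\label{sec:pf-experts}

Let $\varrho=(d'\log|\Gamma|/T')^{1/2}$. If $\varrho>1/2$ or $\zeta'>B$, the trivial bound $2BT'$ suffices. Otherwise put $\nu=\varrho/(2Bd')$. We drop the round index and take inverses on the span of the features. By \citet{kiefer1960}, there is a distribution $\pi_0$ on the arms with
\[
\phi_k^\top\Big(\sum_a\pi_0(a)\phi_a\phi_a^\top\Big)^{-1}\phi_k\le d'\qquad\text{for all }k .
\]

Weight each expert by the exponential of $\nu$ times its cumulative estimated reward, and let $\pi_1$ be the induced distribution on arms. Draw $a$ from $\pi=(1-\varrho)\pi_1+\varrho\pi_0$ and observe $y$. With $\Sigma=\sum_k\pi(k)\phi_k\phi_k^\top$ and $v_k=(\phi_k^\top\Sigma^{-1}\phi_k)^{1/2}$, estimate the mean reward $f(k)$ by
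\[
\hat f(k)=\phi_k^\top\Sigma^{-1}\phi_a\,y+\zeta'v_k .
\]
We have $v_k^2\le d'/\varrho$, $\sum_k\pi_1(k)v_k^2\le2d'$ and $\EE(\phi_k^\top\Sigma^{-1}\phi_a)^2=v_k^2$. Conditionally on the past, Cauchy--Schwarz gives
\[
f(k)-\zeta'\le\EE\hat f(k)\le f(k)+\zeta'+2\zeta'v_k,\qquad\EE\hat f(k)^2\le4B^2v_k^2,\qquad\nu|\hat f(k)|\le1 .
\]
Since $e^x\le1+x+x^2$ for $|x|\le1$, the usual potential argument shows that an expert with recommendations $k_i$ satisfies
\[
\sum_i\hat f_i(k_i)-\sum_{i,k}\pi_{1,i}(k)\hat f_i(k)\le\frac{\log|\Gamma|}\nu+\nu\sum_{i,k}\pi_{1,i}(k)\hat f_i(k)^2 .
\]
Take expectations, and add $2\varrho BT'$ for the mixing with $\pi_0$. The regret is at most
\[
2Bd'\log|\Gamma|/\varrho+6\varrho BT'+2\zeta'(1+\sqrt{2d'})\,T',
\]
which is the stated bound. \qed

\subsection{Proof of Lemma~\ref{lem:family}}\label{sec:pf-family}

\noindent\textbf{Step 1. A functional that annihilates low moments.}
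Let $|\alpha_g-g|\le1/4$. Put $\mu_g=\delta\alpha_g$ for $g\le r$ and $\mu_g=\alpha_g$ for $g>r$. For a polynomial $Q$, write $Q'[\cdots]$ for the divided differences of its derivative. Consider the $2G-r$ functionals
\begin{equation}\label{eq:functionals}
Q(\mu_1),\qquad Q'[\mu_1,\dots,\mu_l]\quad(1\le l<r),\qquad Q(\mu_g),\ Q'(\mu_g)\quad(g>r).
\end{equation}
They depend polynomially on $(\alpha,\delta)$. At $\delta=0$ they are, up to nonzero factors, the Hermite interpolation data with an $r$-fold node at $0$ and double nodes at $\alpha_{r+1},\dots,\alpha_G$. So for small $|\delta|$ they form a basis of the dual of the polynomials of degree below $2G-r$.

Subtract from $Q'[\mu_1,\dots,\mu_r]$ the combination of \eqref{eq:functionals} that agrees with it on those polynomials, and call the result $\Lambda(Q)$. Then $\Lambda(Q)=0$ for $\deg Q<2G-r$. The coefficients of the combination are analytic and bounded, and divided differences are bounded by derivatives. Hence
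\begin{equation}\label{eq:Lambda}
\big|\Lambda\big((x-x_0)^l\big)\big|\le C^l\qquad\text{for }l\ge1,\ |x_0|\le G+1 .
\end{equation}
Expanding the divided differences for $\delta\ne0$ gives
\[
\Lambda(Q)=\sum_gb_gQ(\mu_g)+\delta^{1-r}\sum_{g\le r}c_gQ'(\mu_g)+\sum_{g>r}c_gQ'(\mu_g),
\]
where $b_g$ and $c_g$ are analytic in $(\alpha,\delta)$, including at $\delta=0$.

No $c_g$ vanishes at $\delta=0$. For $g\le r$ it equals $\prod_{h\le r,\,h\ne g}(\alpha_g-\alpha_h)^{-1}$. For $g>r$, apply $\Lambda$ at $\delta=0$ to
\[
Q(x)=x^r(x-\alpha_g)\prod_{h>r,\,h\ne g}(x-\alpha_h)^2,
\]
which has degree $2G-r-1$. This gives $0=Q^{(r)}(0)/(r-1)!+c_gQ'(\alpha_g)$, and $Q^{(r)}(0)\ne0$.

\medskip\noindent\textbf{Step 2. The flow.}
Let $\mathcal Q$ be the box of $\psi=(\alpha_1,\dots,\alpha_G,p_1,\dots,p_{G-1})$ with $|\alpha_g-g|\le1/8$ and $|p_g-1/G|\le1/(4G^2)$. Put $p_G=1-\sum_{g<G}p_g$. Starting from $\psi$ at $u=0$, solve
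\[
\partial_up_g=\lambda b_g,\qquad\partial_u\alpha_g=c_g/p_g\quad(g\le r),\qquad\partial_u\alpha_g=\lambda c_g/p_g\quad(g>r).
\]
The vector field is analytic. For small $u_0$ and $\delta_0$, the solution is analytic in $(\psi,u,\delta)$ and keeps $|\alpha_g-g|\le1/4$ and $p_g\ge1/(2G)$. Define $X_g=\int_0^uc_g/p_g$. For every polynomial $Q$,
\begin{equation}\label{eq:flow}
\partial_u\sum_gp_gQ(\mu_g)=\lambda\Lambda(Q).
\end{equation}
Taking $Q=1$ shows that $p$ remains a probability vector. This proves (a).

\medskip\noindent\textbf{Step 3. The divergence.}
Since $2G-r\ge2$, the mean $x_0=\sum_gp_g\mu_g$ does not depend on $u$. Let $s_l(u)=\sum_gp_g(\mu_g-x_0)^l$. By \eqref{eq:Lambda} and \eqref{eq:flow}, $s_l$ is constant for $l<2G-r$, and $|s_l(u)-s_l(0)|\le\lambda C^l$ for all $l$.

Let $\varphi$ be the standard normal density, and let $f_u$ be the density of $P_u$ translated by $-Dx_0$. The generating function of the Hermite polynomials and Jensen's inequality give
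\[
\frac{f_u(y)}{\varphi(y)}=\sum_{l\ge0}\frac{D^ls_l(u)}{l!}\,\mathrm{He}_l(y),
\qquad
\frac{f_u(y)}{\varphi(y)}\ge e^{-D^2s_2(u)/2}\gtrsim1 .
\]
By orthogonality,
\[
\KL(P_0\|P_u)\le\int\frac{(f_0-f_u)^2}{f_u}\lesssim\sum_{l\ge2G-r}\frac{D^{2l}\lambda^2C^{2l}}{l!}\lesssim\lambda^2D^{2(2G-r)}.
\]
This proves (b).

\medskip\noindent\textbf{Step 4. Linear independence.}
At $u=\delta=0$ we have $\partial_uX_g=c_g(\alpha,0)/p_g$. Suppose $\sum_gv_gc_g(\alpha,0)/p_g=0$ on $\mathcal Q$, and fix $\alpha$. This rational identity in $p$ extends to the whole open simplex. Let one $p_g$ tend to zero while the others stay bounded below. We obtain $v_gc_g(\alpha,0)=0$, and hence $v_g=0$.

Finally, $\bar\alpha_g=\psi_g+O(u_0)$ uniformly on $\mathcal Q$. The Gram matrix of $1,\psi_1,\dots,\psi_G$ on $\mathcal Q$ is nonsingular, so for small $u_0$ the same is true of $1,\bar\alpha_1,\dots,\bar\alpha_G$. This proves (c). \qed

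\end{document}
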